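\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\ce{{\mathcal E}}
\def\ks{\kappa_\star}
\def\e{{\mathrm e}}
\def\ind#1{{\bf 1}_{\{#1\}}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\poly{\mathop{\rm poly}\nolimits}
\def\A#1{(${\mathcal A}$#1)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Importance sampling for jump processes in high dimension:\\
an exact complexity threshold for log-concave payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-concave payoffs of a Gaussian vector can be priced with a prescribed relative error in a time polynomial in the dimension. We determine how far this extends to bounded, nondegenerate log-concave payoffs which also depend on independent real jump variables, whose law $\rho$ has an exponential moment. Let $\kappa$ bound the second derivative, in each jump variable separately, of minus the logarithm of the conditional price. A one dimensional inequality defines a critical value $\ks(\rho)$. If $\kappa\le\ks(\rho)$, a sequential importance sampling method has polynomial cost. If $\kappa>\ks(\rho)$, every method needs $2^{cn^{1/3}}$ payoff evaluations on some problem of size $n$. The critical value is positive for Gaussian and for exponential jumps, and zero for jumps of fixed size. Hence these payoffs can be priced in polynomial time in multi-asset Merton and Kou models, provided that each jump component, taken alone, is small compared with the residual volatility. The bound depends on the intensity and on the monitoring step, but not on the number of assets or of jump components.
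\end{abstract}

\section{Introduction}

Monte Carlo is the usual way of pricing options on many assets which may jump, and far out of the money it is of little use without variance reduction. In this work, we ask when variance reduction can succeed at all in high dimension. Success means reaching a given relative error at a cost polynomial in the dimension, even though the price is exponentially small.

Let $G$ be a standard normal vector in $\R^d$, and let $J=(J_1,\dots,J_p)$ be independent of $G$, with independent real components of laws $\rho_1,\dots,\rho_p$. Typically, the $J_j$ are increments of compound Poisson processes. The quantity of interest is
\begin{equation}
  \ce=\E[f(G,J)],
\end{equation}
where $f:\R^d\times\R^p\to[0,1]$ is log-concave. After normalization, this covers basket and Asian puts with any number of knock-out barriers. We introduce the conditional price and its potential,
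\[
  F(z)=\E[f(G,z)],\qquad U(z)=-\log F(z).
\]
By the theorem of \citet{prekopa}, $U$ is convex. We write $\partial_j^2U\le\kappa$ when $z_j\mapsto U(z)-\kappa z_j^2/2$ is concave for all values of the other coordinates. Such a bound may come from the smoothness of the payoff. In a jump diffusion, the Brownian part supplies it.

\begin{lemma}\label{lem:jd}
Let $f(g,z)=\varphi(g+\sum_j z_jy_j)$, where $y_1,\dots,y_p\in\R^d$ and $\varphi:\R^d\to[0,1]$ is log-concave and not a.e. zero. Then $\partial_j^2U\le|y_j|^2$ for every $j$.
\end{lemma}

Indeed, $F(z)$ is proportional to $\int\varphi(x)\exp(-|x-\sum_iz_iy_i|^2/2)\,dx$. As a function of $z_j$, $F(z)\e^{|y_j|^2z_j^2/2}$ is therefore a mixture of exponentials, and mixtures of log-convex functions are log-convex.

Without jumps, $\ce$ can be approximated in polynomial time \citep{dfk,ak,lv}. A compound Poisson law has an atom and is never log-concave. For which laws and which bounds on $\partial_j^2U$ does a polynomial method survive? Must the jumps shrink as they become more numerous?

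\medskip
The importance sampling literature works with a fixed model. \citet{bll} extended the sample average approach of \citet{jl} to jump processes. They tune the drift and the jump intensities together, and obtain the best limiting variance in that family. \citet{gt} found asymptotically optimal Esscher transforms for log-concave payoffs of L\'evy processes. \citet{cbrz} and \citet{wr} built strongly efficient estimators for regularly varying jumps. These results do not bound the cost in terms of the dimension. Already for $f=\prod_i\ind{g_i\ge0}$, the best change of mean leaves a relative variance exponential in $d$.

Dimension free results come from other fields. \citet{bgmz} note that a law supported in a ball of radius $R$ becomes log-concave after adding a Gaussian noise of standard deviation larger than $R$. \citet{klr} and \citet{akv} sample from product measures with a quadratic interaction, under conditions on the spectrum of the interaction matrix. The closest idea to ours is due to \citet{helffer}; see also \citet{ledoux}. It says that a system of smooth unbounded spins with a convex interaction has a spectral gap when the one site gaps uniformly exceed the diagonal of the interaction. Our criterion is a weighted form of this condition. It accommodates atoms and tilted laws of unbounded variance, both of which compound Poisson laws have, and it turns out to be necessary as well. The link between variance inequalities and Pr\'ekopa's theorem, which we use in both directions, goes back to \citet{bl} and \citet{bobkov}.

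\medskip
In Section~\ref{sec:crit}, we attach a critical curvature $\ks(\rho)$ to every law on $\R$, and show that it marks exactly where Pr\'ekopa's theorem stops holding for products of $\rho$. Section~\ref{sec:mc} contains the main result, Theorem~\ref{thm:main}: under a moment condition and a nondegeneracy condition, the same number separates polynomial from superpolynomial worst case cost. In Section~\ref{sec:apps}, we estimate $\ks$ for the usual jump laws and apply the result to jump diffusions. For the narrower class of Lemma~\ref{lem:jd}, we bracket the transition but do not locate it exactly. For exponential jumps, the bracket is a factor $6$ in the jump size.

\paragraph{Notations.}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $\ell^1$ norm, and ${}^*$ denotes transposition.
\item $\gamma$ is the standard normal density on $\R$.
\item $\poly(\cdot)$ is a quantity bounded by a universal polynomial in its arguments.
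\end{itemize}

\section{The critical curvature of a jump law}\label{sec:crit}

We recall the inequality of \citet{bl}. If $\Phi$ is convex on an interval, with $\e^{-\Phi}$ integrable and $\Phi''\ge w>0$ in the sense of distributions, then
\begin{equation}\label{eq:BL}
  \inf_{m\in\R}\int(u-m)^2\e^{-\Phi}\,dx\le\int\frac{u'^2}{w}\,\e^{-\Phi}\,dx
\end{equation}
for all bounded $C^1$ functions $u$.

\begin{defn}
A number $\kappa>0$ is admissible for a law $\rho$ on $\R$ if
\begin{equation}\label{eq:adm}
  \inf_{m\in\R}\int(u-m)^2\e^{-V}\,d\rho\le\int\frac{u'^2}{V''}\,\e^{-V}\,d\rho
\end{equation}
for all $V\in C^2(\R)$ with $\inf V''>0$ and $V''\le\kappa$, and all $u\in C^1(\R)$ whose derivative has compact support. The critical curvature $\ks(\rho)$ is the supremum of the admissible numbers, and is $0$ if there are none.
\end{defn}

Every finite $\kappa\in(0,\ks(\rho)]$ is admissible: apply \eqref{eq:adm} to $tV$ and let $t\uparrow1$. By \eqref{eq:BL}, $\ks=\infty$ for log-concave laws. Multiplying $\rho$ by $C\e^{\theta x}$ leaves $\ks$ unchanged, and we use the definition for such measures too. Multiplying the underlying variable by $b\ne0$ divides $\ks$ by $b^2$.

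\subsection{Properties of the subcritical regime}

Although the definition is one dimensional, it controls any number of jump variables with no loss.

\begin{thm}\label{thm:prek}
Let $\kappa_1,\dots,\kappa_p$ be finite with $0<\kappa_j\le\ks(\rho_j)$.
\begin{enumerate}
\item[(i)] If $W:\R^q\times\R^p\to[0,\infty)$ is convex and $\partial_{z_j}^2W\le\kappa_j$ for all $j$, then $x\mapsto\E[\e^{-W(x,J)}]$ is log-concave.
\item[(ii)] Let $U:\R^p\to\R$ be such that $U-a|z|^2/2$ is convex for some $a>0$, and $\partial_j^2U\le\kappa_j$ for all $j$. Let $B$ be a product of nondegenerate compact intervals with $\P(J\in B)>0$, and let $\nu$ be the probability on $B$ proportional to $\e^{-U}\bigotimes_j\rho_j$. Then
\[
  \Var_\nu(u)\le\frac1a\int|\nabla u|^2\,d\nu\qquad\text{for all }u\in C^1(B).
\]
\end{enumerate}
\end{thm}

\begin{proof}
First, \eqref{eq:adm} remains true when $\rho$ is restricted to a compact interval $I$, with $V\in C^2(I)$, $0<V''\le\kappa$ and $u\in C^1(I)$. To see this, extend $V''$ by constants. Extend $u'$ continuously, without increasing $\sup|u'|$, so that it vanishes outside the $\eta$-neighbourhood of $I$. The left hand side can only increase, and the right hand side changes by an amount which tends to $0$ with $\eta$.

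Next, let $W(s,z)$ be $C^2$ on $\R\times\R^p$. Assume that at every point $(0,z)$ with $z\in B$, its Hessian is positive definite and $\partial_{z_j}^2W\le\kappa_j$. We claim that
\begin{equation}\label{eq:claim}
  \frac{d^2}{ds^2}\Big|_{s=0}\Big(-\log\E\big[\e^{-W(s,J)}\ind{J\in B}\big]\Big)>0.
\end{equation}
Put $x=(s,z_1,\dots,z_{p-1})$ and $\overline W(x)=-\log\int_I\e^{-W(x,z_p)}\rho_p(dz_p)$, where $I$ is the last side of $B$. Fix $x$ with $s=0$ and with its other coordinates in the corresponding sides of $B$. Let $\nu_x$ be the probability on $I$ proportional to $\e^{-W(x,\cdot)}\rho_p$. For a direction $v\ne0$, apply \eqref{eq:adm} on $I$ with $V=W(x,\cdot)$ and $u=\partial_vW(x,\cdot)$. This gives
\[
  \partial_v^2\overline W=\int\partial_v^2W\,d\nu_x-\Var_{\nu_x}(\partial_vW)
  \ge\int\Big(\partial_v^2W-\frac{(\partial_v\partial_{z_p}W)^2}{\partial_{z_p}^2W}\Big)d\nu_x>0.
\]
The equality also shows that $\partial_{z_j}^2\overline W\le\kappa_j$ for $j<p$. So $\overline W$ satisfies the same assumptions as $W$, with the same constants, and \eqref{eq:claim} follows by induction.

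For (i), mollify $W$, which preserves its convexity and the bounds on $\partial_{z_j}^2W$. Then replace it by $(1-\eta)W+\eta(\min_j\kappa_j)|(x,z)|^2/2$, and apply \eqref{eq:claim} along every line of $\R^q$. Remove the two approximations and let $B\uparrow\R^p$. Log-concavity passes to these pointwise limits.

For (ii), we may assume by approximation that $U$ and $u$ are smooth. The function
\[
  W(s,z)=U(z)+su(z)+\frac{s^2}2\Big(\frac{|\nabla u(z)|^2}{a}+\eta\Big)
\]
has a positive definite Hessian at $s=0$, since $\nabla^2U\ge aI_p$. For this function, \eqref{eq:claim} reads $\int(|\nabla u|^2/a+\eta)\,d\nu>\Var_\nu(u)$. Let $\eta\downarrow0$.
\end{proof}

The choice $W(x,z)=|x-\sum_jz_jy_j|^2/2$ gives the following result.

\begin{cor}\label{cor:lc}
If $|y_j|^2\le\ks(\rho_j)$ for every $j$, then $G+\sum_jJ_jy_j$ has a log-concave density, whatever $d$ and $p$.
\end{cor}

Sharing the Gaussian vector out among the jump variables would require a bound on the operator norm of $\sum_jy_jy_j^*$. Here each variable is compared with the whole of $G$, and the jumps may carry an arbitrarily large share of the total variance.

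\subsection{Loss of log-concavity above the critical value}

\begin{prop}\label{prop:conv}
Let $\kappa>\ks(\rho)$. There is a convex $C^2$ function $W$ on $[0,1]\times\R$, with $0\le W(t,z)\le C(1+z^2)$ and $\partial_z^2W\le\kappa$, such that $m(t)=\int\e^{-W(t,z)}\rho(dz)$ satisfies
\begin{equation}\label{eq:m}
  m(0)=m(1),\qquad(\log m)''>0\ \text{ on }[0,1].
\end{equation}
Up to a term $\lambda t$, $W$ is piecewise polynomial with rational data.
\end{prop}

\begin{proof}
Some pair $(V,u)$ with $\sup V''<\kappa$ violates \eqref{eq:adm}. The violation is strict. By dominated convergence, we may therefore take $V$ and $u$ to be $C^2$ and piecewise polynomial with rational data, with $V''$ and $u$ constant near $+\infty$ and near $-\infty$. Let $\nu$ be the probability proportional to $\e^{-V}\rho$. Choose $\eta>0$ and a function $w$ of the same kind as $u$ such that
\[
  w\ge u'^2/V''+\eta,\qquad\int w\,d\nu<\Var_\nu(u).
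\]
Set $W_0(s,z)=V(z)+su(z)+s^2w(z)/2$. Its Hessian at $s=0$ is positive definite, uniformly in $z$, and its Hessian at $(s,z)$ differs from that at $(0,z)$ by $O(s)$, uniformly in $z$. Moreover,
\[
  \frac{d^2}{ds^2}\Big|_{s=0}\log\int\e^{-W_0(s,z)}\rho(dz)=\Var_\nu(u)-\int w\,d\nu>0.
\]
Hence, for a small rational $s_1>0$, $W_0$ is convex on $[0,s_1]\times\R$ with $\partial_z^2W_0\le\kappa$, and this second derivative stays positive on $[0,s_1]$. Take $W(t,z)=W_0(s_1t,z)+\lambda t+C_0$, where $\lambda$ ensures that $m(0)=m(1)$ and the integer $C_0$ ensures that $W\ge1$.
\end{proof}

\section{The cost of Monte Carlo}\label{sec:mc}

The payoff is accessed through its values. We count as one operation an evaluation of $f$, an arithmetic operation or elementary function, a uniform or normal draw, and a one dimensional integral of an explicit function against some $\rho_j$. A problem has size $n$ if the following assumptions hold.

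\begin{description}
\item[\A1] We have $d,p\le n$ and $\E[\e^{|J_j|/n}]\le2$ for all $j$.
\item[\A2] The function $f$ is log-concave with values in $[0,1]$. An affine map $g_0:\R^p\to\R^d$ is given, with $|g_0(z)|\le n(1+|z|)$, such that $f(g,z)\ge\e^{-n(1+|z|^2)}$ whenever $|g-g_0(z)|\le1/n$.
\item[\A3] We have $\partial_j^2U\le\kappa_j$ for all $j$, where $1/n\le\kappa_j\le n$.
\end{description}

Assumption~\A2 tells the algorithm where to find one scenario in the money, which is needed even without jumps. In the setting of Lemma~\ref{lem:jd}, it amounts to knowing a small ball on which $\varphi\ge\e^{-n}$. It allows $\ce$ to be exponentially small.

\begin{thm}\label{thm:main}\hfill
\begin{enumerate}
\item[(i)] Assume \A1--\A3, and $\kappa_j\le\ks(\rho_j)$ for all $j$. For every $\varepsilon\in(0,1)$, Algorithm~\ref{algo} computes $\ce$ with relative error at most $\varepsilon$, with probability at least $3/4$, in $\poly(n,1/\varepsilon)$ operations.
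\item[(ii)] Let $\rho$ have an exponential moment and let $\kappa>\ks(\rho)$. Consider the problems of size $n$ with $\rho_j=\rho$ and $\kappa_j=\kappa$ for all $j$. There is $c>0$ such that, for large $n$, every randomized algorithm which computes $\ce$ within a factor $2$ with probability at least $3/4$ makes at least $2^{cn^{1/3}}$ evaluations of $f$ in the worst case.
\item[(iii)] In the setting of (ii), assume that integrals against $\rho$ of bounded Lipschitz functions given by explicit formulas can be computed within $\eta$ in time polynomial in $1/\eta$. Then approximating $\ce$ within a factor $2$ is NP-hard for payoffs given by explicit formulas.
\end{enumerate}
\end{thm}

Part (ii) relies on no complexity hypothesis and applies to every variance reduction technique based on evaluating the payoff.

\subsection{A sequential importance sampling method}

We use a grid walk and a product of ratios, as in \citet{dfk} and \citet{ak}. The point to settle is that the walk mixes although the $\rho_j$ may have atoms. It is enough to reach a relative error $O(\varepsilon)$ for small $\varepsilon$. In this subsection, $\poly$ means $\poly(n,1/\varepsilon)$.

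By \A2, $0\le U(z)\le\poly(n)(1+|z|^2)$. By \A1, $\P(|J_j|\le2n)\ge1/2$. Hence $\ce\ge\e^{-\poly(n)}$, and we can choose $L=\poly$ such that the box $B=[-L,L]^p$ satisfies
\[
  \P(J\notin B)\le2p\,\e^{-L/n}\le\varepsilon\,\ce.
\]
The function $U$ is convex and bounded by $\poly$ on $2B$, so it is $\poly$-Lipschitz on $B$. Set
\[
  \tilde U=(1-\tau)U+\frac{\tau|z|^2}{2n},
\]
where $\tau=1/\poly$ is so small that $|\tilde U-U|\le\varepsilon$ on $B$. By \A3, $\partial_j^2\tilde U\le\kappa_j$. Fix an integer $K=\poly$ with $K\ge\max_B\tilde U$. Divide $B$ into cubes of side $h=1/\poly$, on each of which $\tilde U$ varies by at most $\varepsilon$.

We round points of $B$ to the vertices of this grid at random, independently in each coordinate. If $z_j$ lies between the nodes $x$ and $x+h$, it is sent to $x+h$ with probability
\[
  s(z_j)=\sin^2\Big(\frac{\pi(z_j-x)}{2h}\Big),
\]
and to $x$ otherwise. Let $\hat\rho_j$ be the image of the restriction of $\rho_j$ to $[-L,L]$. For $0\le k\le K$, define a probability on the grid by
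\[
  \hat\nu_k(x)=\frac1{Z_k}\,\e^{-k\tilde U(x)/K}\prod_j\hat\rho_j(x_j).
\]
Then $Z_0=\P(J\in B)$ is known, $Z_K=(1+O(\varepsilon))\,\ce$, and
\begin{equation}\label{eq:ratio}
  Z_{k+1}/Z_k=\int\e^{-\tilde U/K}\,d\hat\nu_k.
\end{equation}
The lazy Metropolis walk for $\hat\nu_k$ stays put with probability $1/2$. Otherwise it proposes one of the $2p$ neighbours $x'$ of its position $x$, and accepts with probability $\min(1,\hat\nu_k(x')/\hat\nu_k(x))$.

\begin{algo}\label{algo}\hfill
\begin{description}
\item[First stage.] Compute the one dimensional weights $\hat\rho_j$ and the number $Z_0$.
\item[Second stage.] For $k=0,\dots,K-1$, draw $N$ independent points from the product law $\hat\nu_0$. If $k\ge1$, move each of them by $T$ steps of the lazy Metropolis walk for $\hat\nu_k$. Let $M_k$ be the average of $\e^{-\tilde U/K}$ over the resulting points. Return $Z_0\prod_kM_k$.
\end{description}
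\end{algo}

\begin{prop}\label{prop:gap}
Under the assumptions of Theorem~\ref{thm:main}(i), for $1\le k\le K$, the lazy Metropolis walk for $\hat\nu_k$ has a spectral gap at least $1/\poly$.
\end{prop}

\begin{proof}
Let $\xi$ have the law on $B$ proportional to $\e^{-k\tilde U/K}\bigotimes_j\rho_j$, and let $X$ be its rounding. The law of $X$ lies between $\e^{-2\varepsilon}\hat\nu_k$ and $\e^{2\varepsilon}\hat\nu_k$.

Given a function $u$ on the grid, put $\bar u(z)=\E[u(X)\mid\xi=z]$. This function is $C^1$ on $B$, because $s'$ vanishes at the nodes. Let $D_j$ be the increment of $u$ when the $j$-th coordinate of $X$ goes from the node below $\xi_j$ to the node above it, the other coordinates being unchanged. Write $s_j=s(\xi_j)$. Then $\partial_j\bar u(\xi)=s'(\xi_j)\E[D_j\mid\xi]$ and $s'^2=(\pi/h)^2s(1-s)$. By the Efron--Stein inequality,
\[
  \Var(u(X)\mid\xi)\le\sum_js_j(1-s_j)\E[D_j^2\mid\xi].
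\]
We bound $\Var(\bar u(\xi))$ by Theorem~\ref{thm:prek}(ii), with $a=\tau/(nK)$. Adding the two contributions gives
\[
  \Var(u(X))\le\Big(1+\frac{\pi^2nK}{\tau h^2}\Big)\sum_j\E\big[s_j(1-s_j)D_j^2\big].
\]
Since $s(1-s)\le\min(s,1-s)$, an edge $\{x,x'\}$ of the grid enters the last sum with a weight at most $\min(\P(X=x),\P(X=x'))$. Therefore
\[
  \Var_{\hat\nu_k}(u)\le\poly\cdot\sum_{\{x,x'\}}\min(\hat\nu_k(x),\hat\nu_k(x'))\,(u(x)-u(x'))^2.
\]
The sum on the right is $4p$ times the Dirichlet form of the walk.
\end{proof}

To evaluate $\tilde U$, we use the following known result \citep{lv}.

\begin{lemma}\label{lem:lv}
Let $d\le D$. Let $\phi:\R^d\to[0,1]$ be log-concave, zero outside the centred ball of radius $D$, and at least $\e^{-D}$ on a given ball of radius $1/D$. Then $\int\phi$ can be computed from values of $\phi$ with relative error $\eta$, with probability at least $1-\eta$, in $\poly(D,1/\eta)$ operations.
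\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The integrand in \eqref{eq:ratio} lies in $[\e^{-1},1]$. With exact samples from $\hat\nu_k$, Hoeffding's inequality provides $N=\poly$ such that, with probability at least $0.9$, all the $M_k$ have relative error at most $\varepsilon/K$. The output is then $(1+O(\varepsilon))\,\ce$.

We have $\hat\nu_0\le\e^K\hat\nu_k$. So after $T$ steps, the total variation distance to $\hat\nu_k$ is at most $\e^{K}\e^{-T/\poly}$ by Proposition~\ref{prop:gap}. For some $T=\poly$, all the $KN$ points can thus be coupled with exact samples with probability at least $0.95$.

Finally, for $z\in B$, apply Lemma~\ref{lem:lv} to $g\mapsto f(g,z)\e^{-|g|^2/2}$, truncated to a ball of polynomial radius. By \A2, this gives $\tilde U(z)$ within $O(\eta)$, with probability at least $1-\eta$, at a cost $\poly(n,1/\varepsilon,1/\eta)$. Use fresh estimates each time a value is needed. Each transition probability then changes by $O(\eta)$, and each weight changes by a factor $1+O(\eta)$ outside an event of probability $\eta$. It remains to take for $\eta$ a small multiple of $\varepsilon/(KNT)$.
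\end{proof}

\subsection{The lower bound}

Taking a high power of a function which satisfies \eqref{eq:m} turns an interval into a bit. Let $k\ge3$ and $R=k^2$. Let $\Phi$ be a conjunction of clauses in $k$ Boolean variables, each clause involving at least three distinct variables. For $t\in[0,1]^k$, give the value $t_i$ to the $i$-th variable and the value $1-t_i$ to its negation. Define
\[
  P_\Phi=\{t\in[0,1]^k:\text{ in each clause, the values of the literals add up to at least }1/2\}.
\]
This convex set contains the ball of radius $1/4$ around $(1/2,\dots,1/2)$.

\begin{lemma}\label{lem:amp}
Let $m$ be a positive $C^2$ function satisfying \eqref{eq:m}, normalized by $m(0)=1$. Suppose that to each $\Phi$ corresponds a problem of size $O(k^3)$ with payoff $f_\Phi=f_1\ind{t\in P_\Phi}$, where the function $f_1$, the affine map $t=t(g,z)$ and all the other data depend on $k$ only. Suppose that its price satisfies, uniformly in $\Phi$,
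\begin{equation}\label{eq:amp}
  \log\ce_\Phi=c_k+\log Z(\Phi)+O(k),\qquad Z(\Phi)=\int_{P_\Phi}\prod_{i=1}^km(t_i)^R\,dt.
\end{equation}
Then, for large $k$, computing these prices within a factor $2$ with probability $3/4$ takes at least $2^{k-1}$ evaluations in the worst case. Moreover, two such approximate prices decide whether $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Put $\delta(t)=\min(t,1-t)$. By \eqref{eq:m}, there is $b>0$ such that $-\delta/b\le\log m\le-b\delta$ on $[0,1]$.

If a vertex $v$ of the cube satisfies $\Phi$, then $P_\Phi$ contains the subcube of side $1/R$ at $v$. Hence $Z(\Phi)\ge(R\,\e^{1/b})^{-k}$. If $\Phi$ is unsatisfiable and $t\in P_\Phi$, a vertex nearest to $t$ violates some clause. The literals of that clause have the values $\delta(t_i)$, so that $\sum_i\delta(t_i)\ge1/2$. Hence $Z(\Phi)\le\e^{-bR/2}$. Since $Z(\Phi)\le1$ in all cases, $\log\ce_\Phi-c_k$ is $O(k\log k)$ for satisfiable formulas, and at most $-bk^2/2+O(k)$ for the others. Comparing $\ce_\Phi$ with the price for the empty formula therefore decides satisfiability.

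Now let $\Phi_0$ consist of all the $2^k$ clauses of length $k$, and let $\Phi_v$ omit the one violated by the vertex $v$. Then $\Phi_0$ is unsatisfiable and $\Phi_v$ is satisfiable. The payoffs $f_{\Phi_v}$ and $f_{\Phi_0}$ differ only where $|t-v|_1<1/2$, and these regions are disjoint. Run an algorithm making at most $Q$ evaluations on $f_{\Phi_0}$. For some $v$, it visits the region of $v$ with probability at most $Q2^{-k}$. Its outputs on $f_{\Phi_0}$ and $f_{\Phi_v}$ are then within $Q2^{-k}$ in total variation. Correctness requires this distance to be at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Take $W$ from Proposition~\ref{prop:conv}, $d=k$, $p=kR$, and
\[
  f_\Phi(g,z)=\ind{g\in P_\Phi}\exp\Big(-\sum_{i=1}^k\sum_{r=1}^RW(g_i,z_{ir})\Big).
\]
Assumptions \A1 and \A2 hold with $n=O(k^3)$ and $g_0=(1/2,\dots,1/2)$. For each $g\in P_\Phi$, the function $f_\Phi(g,z)\e^{\kappa z_{ir}^2/2}$ is log-convex in $z_{ir}$. So is its integral in $g$, which gives \A3.

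Integrating the jump variables first yields $\ce_\Phi=\int_{P_\Phi}\prod_i\gamma(t_i)m(t_i)^R\,dt$. After normalizing $m$, this is \eqref{eq:amp}, and Lemma~\ref{lem:amp} gives (ii).

For (iii), compute a rational approximation of $\lambda$ within $1/R$. Using it in $W$ changes $\log\ce_\Phi$ by at most $k$. The payoff of a 3-SAT formula can then be written down in polynomial time, and we conclude by the last assertion of Lemma~\ref{lem:amp}.
\end{proof}

\section{Application to jump processes in finance}\label{sec:apps}

\subsection{Jump diffusion processes}

Consider $I$ assets whose log-prices are
\[
  X_t=X_0+\beta t+\Sigma^{1/2}\mathsf W_t+\sum_{l=1}^{q}Y^l_t\,v_l.
\]
Here $\mathsf W$ is a Brownian motion in $\R^I$, $\Sigma$ is positive definite, the $v_l\in\R^I$ are nonzero, and the $Y^l$ are real compound Poisson processes. All these processes are independent. The model of \citet{bll} has $q=I+1$: the $v_l$ are the coordinate vectors and, for systemic jumps, the vector $(1,\dots,1)^*$. We define the residual volatility in the direction $v_l$ by
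\[
  \sigma_l=(v_l^*\Sigma^{-1}v_l)^{-1/2}.
\]
For a coordinate vector, it is the part of the volatility of that asset which the Brownian parts of the other assets do not explain.

The payoff is a bounded log-concave function of the log-prices at finitely many dates $\Delta,2\Delta,\dots$ Basket and Asian puts with nonnegative weights qualify, and so do up-and-out calls on one asset. Any of them may be multiplied by knock-out indicators on the individual assets. Basket calls and baskets with weights of both signs do not qualify in general.

After multiplying the increments of $X$ by $(\Delta\Sigma)^{-1/2}$, we are in the setting of Lemma~\ref{lem:jd}. The $J_j$ are the increments of the $Y^l$, and $|y_j|^2=1/(\sigma_l^2\Delta)$.

\begin{thm}\label{thm:jd}\hfill
\begin{enumerate}
\item[(i)] Assume that $\sigma_l^2\Delta\,\ks(\text{law of }Y^l_\Delta)\ge1$ for every $l$. Then the vector of all the monitored log-prices has a log-concave density. Under \A1 and \A2, and if $1/n\le\sigma_l^2\Delta\le n$ for all $l$, the conclusion of Theorem~\ref{thm:main}(i) holds.
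\item[(ii)] Let $J_1,\dots,J_\ell$ be independent, with a law $\rho$ which has an exponential moment, and let $c>0$. Assume that the density of $G_1+c(J_1+\dots+J_\ell)$ is not log-concave. Then the bound of Theorem~\ref{thm:main}(ii) holds for log-concave payoffs of independent copies of this variable.
\end{enumerate}
\end{thm}

Part (ii) concerns independent assets observed at one date, each with $\ell$ jump components and $\sigma_l^2\Delta=c^{-2}$.

\begin{proof}
Part (i) follows from Corollary~\ref{cor:lc}, Lemma~\ref{lem:jd} and Theorem~\ref{thm:main}(i).

For (ii), the density $\phi$ in question is smooth and positive, so $(\log\phi)''>0$ on some interval $[x_0,x_0+w]$. For $t\in\R$, put $m(t)=\e^{-\lambda t}\phi(x_0+wt)/\phi(x_0)$, with $\lambda$ such that $m(1)=1$. Take $kR$ assets with normalized log-prices $x_{ir}=x_0+wt_{ir}$, and the log-concave payoff
\[
  \varphi=\ind{(t_{11},\dots,t_{k1})\in P_\Phi}\prod_{i,r}\ind{|t_{ir}-t_{i1}|\le1/R}\,\e^{-\lambda t_{ir}-2|\lambda|}.
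\]
It is at most $1$. It is at least $\e^{-4|\lambda|kR}$ on the ball of radius $w/(2R)$ around the point where all $t_{ir}=1/2$. So the problem has size $O(k^3)$. For $r\ge2$, integrating over $t_{ir}$ gives $m(t_{i1})\e^{O(1/R)}$ times a constant which depends on $R$ only. Thus \eqref{eq:amp} holds and Lemma~\ref{lem:amp} applies.
\end{proof}

\subsection{Several jump distributions}

Below, $\rho$ is the law of an increment $Y_\Delta$ of a compound Poisson process with intensity $\mu>0$, and $\Lambda=\mu\Delta$. We write $\sigma$ for the corresponding residual volatility.

\paragraph{The Merton model.}

\begin{prop}\label{prop:merton}
If the jumps have the law $\mathcal N(\alpha,\delta^2)$ with $\delta>0$, then $0<\ks(\rho)<\infty$.
\end{prop}

By scaling, Theorem~\ref{thm:jd}(i) applies as soon as every component satisfies $\delta\le c\,\sigma\sqrt\Delta$, where $c>0$ depends only on $\mu\Delta$ and $\alpha/\delta$.

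\begin{proof}
A weak limit of log-concave laws on $\R$ is a point mass or has a density. So $G_1/c+Y_\Delta$ is not log-concave for large $c$, and $\ks(\rho)<\infty$ by Corollary~\ref{cor:lc}. For the lower bound, write $\rho=\e^{-\Lambda}\delta_0+r(x)\,dx$, where $r=\e^{-\psi}$ is smooth and positive.

\emph{The tails.} We show that $\psi''(x)>0$ for large $|x|$, and that $\psi'(x)\to\pm\infty$ as $x\to\pm\infty$. For $\theta\in\R$, set
\[
  \alpha_\theta=\alpha+\delta^2\theta,\quad\Lambda_\theta=\Lambda\e^{\alpha\theta+\delta^2\theta^2/2},\quad
  b_\theta^2=\alpha_\theta^2+\delta^2,\quad x_\theta=\Lambda_\theta\alpha_\theta,\quad s_\theta^2=\Lambda_\theta b_\theta^2.
\]
The function $r_\theta(x)=r(x)\e^{\theta x+\Lambda-\Lambda_\theta}$ has the Fourier transform
\[
  \hat r_\theta(t)=\e^{\Lambda_\theta(\chi(t)-1)}-\e^{-\Lambda_\theta},\qquad\chi(t)=\e^{i\alpha_\theta t-\delta^2t^2/2}.
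\]
The fourth moment of $\mathcal N(\alpha_\theta,\delta^2)$ is at most $3b_\theta^4$. As $|\theta|\to\infty$, a Taylor expansion therefore gives $\e^{-itx_\theta/s_\theta}\hat r_\theta(t/s_\theta)\to\e^{-t^2/2}$ for each $t$. Moreover,
\begin{align*}
  |\hat r_\theta(t)|&\le\e^{-3s_\theta^2t^2/8}+\e^{-\Lambda_\theta}&&\text{for }|t|\le1/b_\theta,\\
  |\hat r_\theta(t)|&\le\Lambda_\theta|\chi(t)|\e^{-\Lambda_\theta(1-|\chi(t)|)}
  \le\Lambda_\theta\e^{-\delta^2t^2/2}\e^{-\Lambda_\theta\delta^2/(4b_\theta^2)}&&\text{for }|t|\ge1/b_\theta.
\end{align*}
Since $b_\theta^2=O(\log\Lambda_\theta)$, the convergence holds in $L^1((1+t^2)\,dt)$. By Fourier inversion, $x\mapsto s_\theta r_\theta(x_\theta+s_\theta x)$ converges to $\gamma$ together with two derivatives. Thus $s_\theta^2\psi''(x_\theta)\to1$ and $\psi'(x_\theta)-\theta\to0$. The claim follows, because $x_\theta$ is continuous in $\theta$ and tends to $\pm\infty$ as $\theta\to\pm\infty$.

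\emph{A log-concave envelope.} Fix $A\ge1$ such that $\psi''>0$ outside $(-A,A)$. Let $\psi_+$ equal $\psi$ on $[A,\infty)$, and equal the second order Taylor polynomial of $\psi$ at $A$ on $[0,A]$. For $b_+>A+1$, let $\ell_+$ be the tangent to $\psi$ at $b_+$. Put $\tilde\psi=(\psi_++\ell_+)/2$ on $[0,b_+]$ and $\tilde\psi=\psi$ beyond $b_+$.

This function is convex on $[0,\infty)$ and is at most $\psi$ on $[A,\infty)$. As $b_+\to\infty$, its slope at $0$ tends to $+\infty$. It also tends to $-\infty$ uniformly on $[0,A]$, where $\ell_+\le\psi(A+1)-\psi'(b_+)$ for large $b_+$. Do the same on $(-\infty,0]$ with a point $b_-$. By continuity, we can take $b_+$ and $|b_-|$ as large as we wish with the two values at $0$ equal. With $I_0=[b_-,b_+]$, we obtain a convex function $\tilde\psi$ on $\R$ and a number $a>0$ such that $\tilde r=\e^{-\tilde\psi}$ satisfies
\[
  \tilde r\ge r+4\cdot{\bf 1}_{[-1,1]},\qquad\tilde r=r\ \text{ outside }I_0,\qquad\tilde\psi''\ge a\ \text{ on }I_0.
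\]

\emph{The inequality.} We compare with $\tilde r$, in the manner of \citet{hs}. Let $0<V''\le\kappa\le1$. On one of the intervals $[0,1]$ and $[-1,0]$, we have $V\le V(0)+1/2$. Also, $(u(0)-m)^2$ is at most twice the integral of $(u-m)^2+u'^2$ over that interval. Hence
\[
  (u(0)-m)^2\e^{-V(0)}\le4\int_{-1}^1\big((u-m)^2+u'^2\big)\e^{-V}\,dx.
\]
Applying \eqref{eq:BL} with $\Phi=V+\tilde\psi$, we get
\[
  \inf_m\int(u-m)^2\e^{-V}d\rho\le\int u'^2\Big(\frac{\tilde r}{V''+a{\bf 1}_{I_0}}+4\cdot{\bf 1}_{[-1,1]}\Big)\e^{-V}\,dx.
\]
Outside $I_0$, the bracket equals $r/V''$. On the compact set $I_0$, it is at most $\tilde r/a+4$, which is below $r/\kappa\le r/V''$ when $\kappa$ is small. Such a $\kappa$ is admissible.
\end{proof}

\paragraph{The Kou model.}
In the model of \citet{kou}, the upward and downward jumps form two independent compound Poisson processes with exponential jumps. We treat them as two components with opposite directions.

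\begin{prop}\label{prop:kou}
If the jumps are exponential with mean $b$, then $\ks(\rho)=\kappa_0(\Lambda/b)^2$ for a universal constant $\kappa_0\in[1/9,4]$. Theorem~\ref{thm:jd}(i) applies if every component satisfies
\[
  b\le\tfrac13\,\mu\,\sigma\,\Delta^{3/2},
\]
and Theorem~\ref{thm:jd}(ii) applies, with $\ell=1$, if $b\ge2\mu\,\sigma\,\Delta^{3/2}$.
\end{prop}

For instance, take $\Delta=1$, $\mu=1$ and residual volatilities of $15\%$. Mean jumps of $5\%$ are tractable in every dimension, whereas mean jumps of $30\%$ are not.

\begin{proof}
Up to a factor $C\e^{\theta x}$, the law of $\Lambda Y_\Delta/b$ is
\[
  \rho_0=\delta_0+H(x)\ind{x>0}\,dx,\qquad H(x)=\sum_{k\ge0}\frac{x^k}{k!\,(k+1)!}.
\]
This gives the formula, with $\kappa_0=\ks(\rho_0)$. The product expansion of the Bessel function of order one reads $H(x)=\prod_k(1+x/a_k)$, where the numbers $2\sqrt{a_k}$ are its positive zeros \citep[Chapter 15]{watson}. In particular, $a_1=3.67\ldots$ For $\psi=-\log H$, we have $\psi''=\sum_k(x+a_k)^{-2}$, $\psi'(0)=-1/2$ and $\psi''(0)=1/12$. So, for $x\ge0$,
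\begin{equation}\label{eq:H}
  (x+4)^{-2}\le\psi''(x)\le1/12,\qquad0\le H'/H\le1/2.
\end{equation}

\emph{The number $1/9$ is admissible.} It suffices to prove \eqref{eq:adm} on $[0,L]$ and let $L\to\infty$. Assume $V(0)=0$, and put $E=H\e^{-V}$ and $s=E'/E$. Centre $u$ with respect to $\delta_0+E\,dx$, and let $A(x)=\int_x^LuE$. Then $A(L)=0$ and $A(0)=-u(0)$. The left hand side of \eqref{eq:adm} equals
\[
  S=A(0)^2+\int_0^L\frac{A'^2}E=\int_0^Lu'A.
\]
By the Cauchy--Schwarz inequality, it is enough to show that $\int_0^LV''A^2/E\le S$. For a Lipschitz function $\zeta$, expanding $\int_0^L(A'-\zeta A)^2/E\ge0$ and integrating by parts gives
\[
  S\ge(1-\zeta(0))A(0)^2+\int_0^L\big(\zeta(s-\zeta)-\zeta'\big)\frac{A^2}E.
\]
So we need a function $\zeta$ on $[0,L]$ with $\zeta(0)\le1$ and $\zeta'\le\zeta(s-\zeta)-V''$.

Since $s'=-V''-\psi''$, the function $\zeta=s$ works if $s(0)\le1$. Otherwise, we solve the equation with equality, starting from $\zeta(0)=1$. With $\omega=s-\zeta$, it reads
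\[
  \zeta'=\zeta\omega-V'',\qquad\omega'=-\zeta\omega-\psi'',\qquad\omega(0)=\omega_0>0.
\]
As soon as $\omega$ vanishes, we continue with $\zeta=s$. The solution cannot blow up while $\zeta\ge0$ and $\omega\ge0$, because $\zeta+\omega=s$. It remains to check that $\zeta$ does not vanish before $\omega$. The following estimates are understood up to $L$.

Suppose first that $\omega_0>1/2$. While $\omega\ge1/2$, the function $\zeta$ increases, so $\zeta\ge1$ and $\omega'\le-1/2$. Hence $x\le2(\omega_0-\omega)$. By \eqref{eq:H}, $s'\ge-1/4$, and therefore
\[
  \zeta\ge1+\omega_0-\omega-x/4\ge1+(\omega_0-\omega)/2.
\]
The length of this phase is thus at most
\[
  \int_{1/2}^{\omega_0}\frac{2\,d\omega}{\omega(2+\omega_0-\omega)}
  =\frac{2\log(\omega_0(\omega_0+3/2))}{2+\omega_0}\le\frac4\e<2.
\]
In all cases, we reach a point $x_1\le2$ with $\omega(x_1)\le1/2$ and $\zeta(x_1)\ge1$. For $t<9$, as long as $\omega>0$, we then have $\zeta(x_1+t)\ge1-t/9>0$. By \eqref{eq:H},
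\[
  \frac d{dt}\Big(\omega(x_1+t)\,\e^{t-t^2/18}\Big)\le-\frac{\e^{t-t^2/18}}{(t+6)^2}.
\]
The integral of the last fraction over $[6,9]$ is at least $3\e^4/225>1/2$. So $\omega$ vanishes before $t=9$, and $\kappa_0\ge1/9$.

\emph{The upper bound.} Dilate $\rho_0$ by a factor $2$ and convolve it with $\gamma$. The result is
\[
  \phi(x)=\gamma(x)+\int_0^\infty r(t)\gamma(x-t)\,dt,\qquad r(t)=\tfrac12H(t/2).
\]
By \eqref{eq:H}, $0\le r'\le r/4$ and $1/2\le r\le\e^{t/4}/2$; also $r''\ge0$. As $\gamma(2)=0.053\ldots$, we have $1/2<\phi(2)<1$. Integrating by parts,
\[
  \phi'(2)=-\tfrac32\gamma(2)+\int_0^\infty r'(t)\gamma(2-t)\,dt,\qquad
  \phi''(2)\ge\gamma''(2)+\tfrac12\gamma'(2)=2\gamma(2).
\]
Hence $|\phi'(2)|\le\phi(2)/4$, and $\phi'(2)^2/\phi(2)<1/16<\phi''(2)$. So $\phi$ is not log-concave.

An exponential tilt of $\rho_0$ only translates $\phi$ and multiplies it by an exponential. Thus $G_1+cY_\Delta$ is not log-concave for $c=2\Lambda/b$. The same holds for larger $c$, because adding Gaussian noise preserves log-concavity. By Corollary~\ref{cor:lc}, $\kappa_0\le4$.
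\end{proof}

\paragraph{Jumps of fixed size.}
The spread of the jump sizes is essential in the last two propositions.

\begin{prop}
If $\rho$ is a Poisson law, then $\ks(\rho)=0$, and Theorem~\ref{thm:jd}(ii) applies for every $c>0$ once $\ell$ is large enough.
\end{prop}

\begin{proof}
The sum $N=J_1+\dots+J_\ell$ is Poisson with mean $\ell\Lambda$. The numbers $\sqrt{2\pi\ell\Lambda}\,\P(N=\lfloor\ell\Lambda\rfloor+j)$ are uniformly bounded, and tend to $1$ for each $j\in\mathbb Z$ as $\ell\to\infty$. So the density of $G_1+cN$, translated and multiplied by a constant, converges pointwise to $\sum_{j\in\mathbb Z}\gamma(x-cj)$. This function is positive and periodic. It is not constant, since none of its Fourier coefficients vanish, and so it is not log-concave. The density is therefore not log-concave for large $\ell$, and Corollary~\ref{cor:lc} gives $\ks(\rho)<c^2$.
\end{proof}

\section{Conclusion}

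For log-concave payoffs satisfying \A1--\A3, a one dimensional inequality decides whether relative accuracy is available at polynomial cost. Up to the critical curvature, Pr\'ekopa's theorem holds for any number of jump variables and sequential importance sampling succeeds. Beyond it, no method succeeds in the worst case. The Merton and Kou models have a tractable range which does not shrink with the dimension, while jumps of fixed size have none.

The tractable range does shrink with the monitoring step, and Proposition~\ref{prop:kou} shows that this cannot be avoided. The degree of our polynomial bound is large, so Algorithm~\ref{algo} is a proof of tractability and not yet a practical method. We have not determined the exact threshold when the curvature bound comes from the Brownian part alone, nor treated stochastic volatility.

\end{document}
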